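\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Pool}{\mathcal{P}}
\newcommand{\New}{\mathcal{B}}
\newcommand{\Hist}{\mathcal{S}}
\newcommand{\Xspace}{\mathcal{X}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\qnew}{q^{\mathrm{new}}}
\newcommand{\qhist}{q^{\mathrm{hist}}}
\newcommand{\eps}{\varepsilon}

\title{Backtracking as Averaging:\\ A Short Consistency Proof for Power Backtrack SMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power Backtrack Sequential Monte Carlo (PB-SMC) guides language-model reasoning by resampling from a pool of old and new prefixes. The main theorem of Tran et al.\ states that the weighted pool converges to a powered reward target, for both fixed and adaptive powers. Their proof builds a multiple-importance-sampling estimator, takes a limit in every round, and repeats the induction for adaptive powers. We give a shorter proof from one observation: up to sampling noise and a common factor, each round replaces the ratio of pool mass to target mass by an \emph{average of two earlier ratios}. Averaging cannot spread these ratios apart, however its coefficients are chosen. The theorem then follows from a deterministic inequality and the variance of a binomial count. The same argument gives an explicit $N^{-1/2}$ rate and covers every bounded data-dependent power schedule.
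\end{abstract}

\section{Introduction}

Test-time scaling lets a large language model (LLM) explore many partial solutions, or prefixes, while a process reward model (PRM) indicates which ones to extend. Because the PRM makes mistakes, it helps to keep earlier prefixes available. Tran et al.~\cite{tran} introduced Power Backtrack SMC (PB-SMC) for this purpose. Their main theorem says that its weighted pool is consistent for a PRM-tilted distribution over prefixes as the budget $N$ grows.

The proof in \cite[Appendix~B]{tran} treats each round as importance sampling. It establishes a mixture identity and its self-normalized form, shows that two proposals share a normalizer, identifies the weights with a fixed-count estimator, and checks absolute continuity. It then invokes the consistency theorem for self-normalized importance sampling in every round. That theorem concerns independent draws from a fixed law, whereas the pool is drawn from a random law that changes with $N$, so a detailed version also needs a conditional law of large numbers. Adaptive powers are handled by a continuous-mapping argument and a second induction.

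We follow a single run of the algorithm instead, and track two numbers: the smallest and the largest ratio of pool mass to target mass. The weights of PB-SMC make the new ratio at a prefix an average of the old ratios at that prefix and at its parent, up to noise and a common factor. Only the noise can therefore drive the two numbers apart.

\paragraph{Contributions.}
We prove \cite[Theorem~1]{tran} in full, including its adaptive clause. The proof uses no importance-sampling theory, no bound on the weights, and no limit inside the induction. Probability enters through one variance computation, and one induction serves both fixed and adaptive powers. The only step retained from the original proof is an algebraic rewriting of the weight formula, which we rederive. Appendix~\ref{app:proof} contains the entire argument and relies on no cited result.

\section{Related Work}

\paragraph{Persistent Pools.}
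The algorithm, its target, and the consistency statement are due to Tran et al.~\cite{tran}, whose proof is the only earlier one that we know for PB-SMC. Their construction builds on persistent sampling~\cite{karamanis} and on the balance heuristic of Veach and Guibas~\cite{veach}. We leave the algorithm unchanged.

\paragraph{Convergence of Sequential Monte Carlo.}
The standard proof for particle methods is an induction that separates inherited error from fresh sampling error~\cite{kunsch05,douc}; see \cite[Section~5]{kunsch13} for an overview. We use this separation too. In the usual distances, reweighting can enlarge the inherited error, and that effect has to be controlled. Particle-dependent temperatures call for a further argument that they converge and can be replaced by their limits~\cite{beskos}. Neither step occurs in our induction. For LLM inference, Golowich et al.~\cite{golowich} give finite-sample guarantees for standard SMC under coverage and divergence conditions; our concern is the mixture-weighted pool of PB-SMC.

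\paragraph{The Hilbert Projective Metric.}
The quotient of our two extreme ratios is $e^{-H}$, where $H$ is Hilbert's projective distance. The principle that positive linear maps do not increase $H$ goes back to Birkhoff~\cite{birkhoff}. Atar and Zeitouni~\cite{atar} brought it to filter stability, and Le Gland and Oudjane~\cite{legland} applied it to particle filters under mixing assumptions. Cohen and Fausti obtained pathwise bounds for approximate finite-state filters~\cite{cohenwonham} and studied a bounded transform of $H$~\cite{cohenhilbert}. We borrow this principle and apply it directly to the particle counts of PB-SMC. Working with the quotient lets us include runs that miss a prefix, on which $H$ is infinite.

\section{Problem Setup and Power Backtrack SMC}
\label{sec:setup}

This section recalls the model and the algorithm of \cite{tran}.

\subsection{Prefixes, scores and targets}

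Fix a prompt $x_0$ and a horizon $T$. A prefix $z=x_{1:d}$ has length $\len(z)=d\ge1$ and parent $\pa(z)=x_{1:d-1}$, read as $x_0$ when $d=1$. Let $k(z)$ be the probability that the LLM extends $\pa(z)$ to $z$. The probability of $z$ is $p(z)=k(z)p(\pa(z))$, with $p(x_0)=1$. Its PRM score is $r(z)>0$, with $r(x_0)=1$.

Prefixes with $p(z)=0$ are never sampled and carry no target mass, so we discard them. Let $\Xspace_{\le d}$ be the set of remaining prefixes of length at most $d$. For a power $\beta\ge0$, the round-$t$ target is the distribution
\begin{equation}
    \pi_t^{(\beta)}(z)\propto p(z)\,r(z)^{\beta},
    \qquad z\in\Xspace_{\le t+1}.
    \label{eq:target}
\end{equation}
We extend distributions by zero outside their domains, in particular at $x_0$, and write $\mu(f)=\sum_z\mu(z)f(z)$. We abbreviate $\pi_t=\pi_t^{(\beta_t)}$, where $\beta_t$ is the power actually used in round $t$.

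\subsection{Pools and weights}

The initial pool $\Pool_0$ holds $N$ independent one-step prefixes, weighted by $W_0(z)=r(z)^{\beta_0}$.\footnote{This is the initialization in the appendix statement of the theorem in \cite{tran}. The pseudocode there is the case $\beta_0=1$.} Pools are multisets, and sums over them count multiplicity. The weighted pool defines a distribution $\widehat\pi_t$ on $\Xspace_{\le t+1}$ by
\[
    \widehat\pi_t(f)=\frac{\sum_{z\in\Pool_t}W_t(z)f(z)}{\sum_{z\in\Pool_t}W_t(z)}.
\]
Round $t\ge1$ draws $N$ parents independently from $\widehat\pi_{t-1}$ and extends each by one independent LLM step, giving the children $\New_t$. It also draws a multiset $\Hist_t$ of $Nt$ prefixes independently from $\widehat\pi_{t-1}$. The next pool is $\Pool_t=\New_t\uplus\Hist_t$. A member $z$ of $\New_t$ has weight $W_t(z)=\alpha_tF_t(z)$, and a member of $\Hist_t$ has weight $W_t(z)=(1-\alpha_t)F_t(z)/t$, where
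\begin{equation}
    F_t(z)=
    \frac{\bigl(r(z)/r(\pa(z))\bigr)^{\beta_{t-1}}\,r(z)^{\beta_t-\beta_{t-1}}}
    {\alpha_t\ind\{\len(z)\ge2\}
     +(1-\alpha_t)\bigl(r(z)/r(\pa(z))\bigr)^{\beta_{t-1}}\ind\{\len(z)\le t\}}.
    \label{eq:F}
\end{equation}

\subsection{Adaptive powers}

The powers are either fixed in advance or generated from constants $\beta_0\ge0$ and $\gamma>0$ by
\begin{equation}
    \beta_{t+1}=\beta_t+\gamma\Bigl(1-\sigma_t+\frac1{|\Pool_t|}\Bigr),
    \qquad
    \sigma_t=\sum_{z\in\Pool_t}a_z^2,
    \qquad
    a_z=\frac{r(z)}{\sum_{y\in\Pool_t}r(y)}.
    \label{eq:schedule}
\end{equation}

\section{Consistency by Averaging}
\label{sec:method}

We now introduce the quantities used in the proof and state the theorem.

\subsection{Frequencies and sampling noise}

Let $b_0$, $b_t$ and $s_t$ be the unweighted empirical distributions of $\Pool_0$, $\New_t$ and $\Hist_t$. Given the preceding rounds, these batches are i.i.d.\ samples from, respectively,
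\begin{equation}
    \bar b_0(z)=p(z)\ind\{\len(z)=1\},
    \qquad
    \bar b_t(z)=k(z)\,\widehat\pi_{t-1}(\pa(z)),
    \qquad
    \bar s_t(z)=\widehat\pi_{t-1}(z).
    \label{eq:laws}
\end{equation}
The \emph{noise} $\xi$ of a run is the largest of the deviations $|b_t(z)-\bar b_t(z)|$ and $|s_t(z)-\bar s_t(z)|$ over all prefixes and all $2T+1$ batches. If the previous pool matched its target exactly, the last two laws in \eqref{eq:laws} would be
\begin{equation}
    \qnew_t(z)=k(z)\,\pi_{t-1}(\pa(z)),
    \qquad
    \qhist_t(z)=\pi_{t-1}(z).
    \label{eq:ideal}
\end{equation}

\subsection{Pool-to-target ratios}

Substituting the weights into $\widehat\pi_t$ gives, for $t\ge1$,
\begin{equation}
    \frac{\widehat\pi_t(z)}{\pi_t(z)}
    \;\propto\;
    \frac{\alpha_t\,b_t(z)+(1-\alpha_t)\,s_t(z)}
         {\alpha_t\,\qnew_t(z)+(1-\alpha_t)\,\qhist_t(z)},
    \qquad z\in\Xspace_{\le t+1},
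    \label{eq:ratio}
\end{equation}
where $\propto$ hides a positive factor independent of $z$ (Lemma~\ref{lem:ratio}). Without noise, the right side would be a weighted average of $\widehat\pi_{t-1}/\pi_{t-1}$ at $\pa(z)$ and at $z$. The proof never needs the coefficients of this average, which is why the schedules may depend on the samples.

\begin{theorem}[Consistency of PB-SMC]
\label{thm:main}
Suppose that $\Xspace_{\le T+1}$ is finite, the extension probabilities out of each parent sum to one, $0<R_{\min}\le r(z)\le R_{\max}<\infty$, and $0<\alpha_t<1$. Let $t\le T$ and $f:\Xspace_{\le T+1}\to\mathbb{R}$. For fixed powers, and also under the schedule \eqref{eq:schedule},
\begin{equation}
    \widehat\pi_t(f)-\pi_t^{(\beta_t)}(f)\xrightarrow[N\to\infty]{p}0.
    \label{eq:consistency}
\end{equation}
Under \eqref{eq:schedule}, both terms converge in probability to $\pi_t^{(\beta_0+\gamma t)}(f)$.

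More generally, let the parameters of each round depend on the samples drawn up to and including that round, with all powers in a deterministic interval $[0,\bar\beta]$. Put $\kappa=R_{\max}/R_{\min}$ and $\delta=\kappa^{-\bar\beta}\min_z p(z)/(T+1)$. Then
\begin{equation}
    \Bigl(\bbE\bigl|\widehat\pi_t(f)-\pi_t^{(\beta_t)}(f)\bigr|^2\Bigr)^{1/2}
    \le\frac{4(t+1)\|f\|_\infty}{\delta}\sqrt{\frac{2T+1}{N}}.
    \label{eq:rate}
\end{equation}
\end{theorem}

The first part is \cite[Theorem~1]{tran}. It covers both readings of the adaptive clause, with the target taken at the realized power or at its limit. The bound \eqref{eq:rate} is what the proof in Appendix~\ref{app:proof} produces directly.

\section{Conclusion}

The weights of PB-SMC turn each round into an averaging step for the ratio of pool mass to target mass. Sampling errors therefore add up over the rounds, and consistency follows for fixed and adaptive schedules together. A limitation is that the argument makes essential use of the finite prefix space assumed in \cite{tran}. The constant $\delta$ involves the least likely prefix and is typically exponentially small in $T$, so \eqref{eq:rate} does not explain the accuracy observed with small budgets.

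\appendix

\section{Ratio averaging and Power Backtrack SMC}
\label{app:proof}

We verify the ratio identity, bound the noise, and then prove Theorem~\ref{thm:main}.

\subsection{The ratio identity}

\begin{lemma}[Ratio identity]
\label{lem:ratio}
Relation \eqref{eq:ratio} holds for $1\le t\le T$.
\end{lemma}

\begin{proof}
The copies of $z$ in $\Pool_t$ have total weight $NF_t(z)[\alpha_tb_t(z)+(1-\alpha_t)s_t(z)]$. Multiply the numerator and denominator of \eqref{eq:F} by $p(z)r(\pa(z))^{\beta_{t-1}}$ to get
\begin{align*}
    F_t(z)
    &=\frac{p(z)r(z)^{\beta_t}}
    {\alpha_t\,p(z)r(\pa(z))^{\beta_{t-1}}\ind\{\len(z)\ge2\}
     +(1-\alpha_t)\,p(z)r(z)^{\beta_{t-1}}\ind\{\len(z)\le t\}}\\
    &\propto\frac{\pi_t(z)}{\alpha_t\,k(z)\pi_{t-1}(\pa(z))+(1-\alpha_t)\,\pi_{t-1}(z)},
\end{align*}
where the second line uses \eqref{eq:target} and $p(z)=k(z)p(\pa(z))$.
\end{proof}

\subsection{The noise bound}

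\begin{lemma}[Noise bound]
\label{lem:noise}
$\bbE[\xi^2]\le(2T+1)/N$.
\end{lemma}

\begin{proof}
Given the preceding rounds, a batch consists of $n\ge N$ independent draws from a law $\mu$. Its counts are binomial, so the squared deviations of its frequencies have expected sum $\sum_z\mu(z)(1-\mu(z))/n\le1/N$. Bound $\xi^2$ by the sum of all squared deviations in the $2T+1$ batches.
\end{proof}

\subsection{Consistency for fixed and adaptive powers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a run with powers in $[0,\bar\beta]$, and put $\eps=\xi/\delta$. Since $p$ sums to one at each length, $\pi_t(z)\ge\kappa^{-\bar\beta}p(z)/(T+1)$ on $\Xspace_{\le t+1}$. Thus every nonzero value of $p$, $\qnew_t$ or $\qhist_t$ is at least $\delta$.

Let $\ell_t$ and $u_t$ be the minimum and maximum of $\widehat\pi_t/\pi_t$ on $\Xspace_{\le t+1}$. Both distributions have mass one, so $0\le\ell_t\le1\le u_t$. We claim that
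\begin{equation}
    \ell_t/u_t\ge1-2(t+1)\eps.
    \label{eq:claim}
\end{equation}
The left side is unchanged if $\widehat\pi_t/\pi_t$ is multiplied by a positive constant.

\medskip\noindent\textbf{Base case.}
The ratio $\widehat\pi_0(z)/\pi_0(z)$ is proportional to $b_0(z)/p(z)$, which lies in $[1-\eps,1+\eps]$. Hence $\ell_0/u_0\ge(1-\eps)/(1+\eps)\ge1-2\eps$.

\medskip\noindent\textbf{Induction step.}
Write $\ell=\ell_{t-1}$ and $u=u_{t-1}$. Let $(y,\bar y,q)$ be either $(b_t,\bar b_t,\qnew_t)$ or $(s_t,\bar s_t,\qhist_t)$, evaluated at a prefix $z$. Comparing \eqref{eq:laws} with \eqref{eq:ideal} gives $\ell q\le\bar y\le uq$. If $q=0$, then $\bar y=0$, so $z$ is not drawn in this batch and $y=0$. Otherwise $q\ge\delta$, so $|y-\bar y|\le\xi\le\eps q$. In both cases,
\[
    (\ell-\eps)\,q\le y\le(u+\eps)\,q.
\]
Adding the two instances with coefficients $\alpha_t$ and $1-\alpha_t$ shows that the nonnegative fraction on the right of \eqref{eq:ratio} lies in $[\ell-\eps,u+\eps]$. Since $\ell\le1\le u$,
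\[
    \frac{\ell_t}{u_t}
    \ge\frac{\ell-\eps}{u+\eps}
    =\frac{\ell}{u}-\frac{\eps(u+\ell)}{u(u+\eps)}
    \ge\frac{\ell}{u}-2\eps,
\]
which proves \eqref{eq:claim}.

\medskip\noindent\textbf{Expectations.}
We have $\widehat\pi_t\ge\ell_t\pi_t$ and $\ell_t\ge\ell_t/u_t$. Therefore
\[
    |\widehat\pi_t(f)-\pi_t(f)|
    \le2\|f\|_\infty\sum_z\bigl(\pi_t(z)-\widehat\pi_t(z)\bigr)_+
    \le2\|f\|_\infty(1-\ell_t)
    \le\frac{4(t+1)\|f\|_\infty}{\delta}\,\xi.
\]
Lemma~\ref{lem:noise} now gives \eqref{eq:rate}. By Markov's inequality, \eqref{eq:consistency} holds whenever $\bar\beta$ does not depend on $N$, and in particular for fixed powers.

\medskip\noindent\textbf{Adaptive powers.}
The $a_z$ in \eqref{eq:schedule} sum to one, so $1/|\Pool_t|\le\sigma_t\le\max_za_z\le\min\{1,\kappa/N\}$. Each increment of the power thus lies in $[0,\gamma]$ and is within $\gamma\kappa/N$ of $\gamma$. The first fact gives \eqref{eq:consistency} with $\bar\beta=\beta_0+\gamma T$. The second gives $|\beta_t-\beta_0-\gamma t|\le\gamma\kappa t/N$ on every run. Since $\beta\mapsto\pi_t^{(\beta)}(f)$ is continuous, both terms in \eqref{eq:consistency} converge in probability to $\pi_t^{(\beta_0+\gamma t)}(f)$.
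\end{proof}

\end{document}
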